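\documentclass[twoside,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\U{\mathcal{U}}
\def\Uh{\widehat{\mathcal{U}}}
\def\V{\mathcal{V}}
\def\PP{\mathcal{P}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{The optimal worst-case factor of deterministic multi-step splitting methods under Loewner-order hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Salkuyeh's two-step scale-splitting (TSCSP) method, like the HSS, MHSS and ADI methods, alternates between solves with two matrices. We ask whether alternation can be faster than the best use of a single matrix. Suppose that the coefficient matrix and the matrices available for solves are linear combinations of Hermitian matrices $X_1,\ldots,X_d$. Suppose also that the only prior information on the $X_j$ consists of linear inequalities in the Loewner order, and that these guarantee the nonsingularity of the combinations. We assign a factor in $[0,1]$ to each available matrix and denote the infimum of these factors by $\rho_*$. We prove that the smallest worst-case error of a deterministic method with $k$ solves, in an energy norm and over all dimensions, lies between $\frac12\rho_*^k$ and $5\rho_*^k$. The lower bound allows an adaptive choice of the matrices and any dimension-independent number of right-hand sides and of products with the $X_j$. The upper bound comes from a stationary iteration that solves with one matrix only. We compute $\rho_*$ for the TSCSP, MHSS, HSS and noncommutative ADI classes, and show by an example that randomized methods can be faster.

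\section{Introduction}\label{SEC1}

Many iterations for a nonsingular system
\begin{equation}\label{sys}
Az=b,\qquad A\in\C^{n\times n},
\end{equation}
rely on solves with matrices that are easier to handle than $A$. The standard example is $A=W+iT$ with $W$ and $T$ Hermitian, which is complex symmetric when $W$ and $T$ are real. For positive definite $W$, Bai, Golub and Ng \cite{HSS} introduced the following scheme. Here $\alpha>0$, and $V$ is Hermitian positive definite ($V=I$ in \cite{HSS}).

\medskip
\noindent{\bf The HSS iteration method:}
\[
\begin{cases}
(\alpha V+W)z^{(k+\frac12)}=(\alpha V-iT)z^{(k)}+b,\\
(\alpha V+iT)z^{(k+1)}=(\alpha V-W)z^{(k+\frac12)}+b.
\end{cases}
\]
If $mV\preceq W\preceq MV$ and $\kappa=M/m$, then for $\alpha=\sqrt{mM}$ its spectral radius is at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. When $T\succeq0$, the MHSS and PMHSS methods \cite{MHSS,PMHSS} solve with $\alpha V+T$ in the second half-step, and the bound becomes $\sqrt{\kappa+1}/(\sqrt\kappa+1)$.

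The scale-splitting (SCSP) method \cite{SCSP} multiplies \eqref{sys} by a complex number and solves with the real part of the resulting matrix. Salkuyeh \cite{TSCSP} alternated two such scalings.

\medskip
\noindent{\bf The TSCSP iteration method:}
\[
\begin{cases}
(\alpha W+T)z^{(k+\frac12)}=i(W-\alpha T)z^{(k)}+(\alpha-i)b,\\
(W+\alpha T)z^{(k+1)}=i(\alpha W-T)z^{(k+\frac12)}+(1-\alpha i)b.
\end{cases}
\]
He proved convergence for every $\alpha>0$ when $W,T\succ0$, and observed that the two-step method is often faster than the one-step method.

These methods, as well as ADI \cite{PR} and multipreconditioned Krylov methods \cite{MPCG,MPGMRES}, rest on the expectation that several matrices achieve more together than any one of them alone. A comparison with a particular one-step method cannot confirm this, because that method may use its matrix poorly. The underlying question is whether \emph{some} way of combining the matrices is faster, solve for solve, than the \emph{best} way of using one of them.

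In this paper we answer this question for deterministic methods in the worst case. We assume that all matrices involved are linear combinations of Hermitian matrices, known only through linear Loewner inequalities that make the combinations nonsingular. The hypotheses quoted above are of this kind. Each available matrix has a factor $\rho$, defined by a generalized scale-splitting, and a stationary iteration with that matrix alone converges with any factor larger than $\rho$. Our main result is that no deterministic method, however it selects its matrices, guarantees an error below one half of the \emph{product} of their factors. The number of products with the Hermitian matrices is only required to be independent of $n$. Hence alternation never improves the optimal worst-case factor per solve. For instance, when $T$ is unrestricted, the HSS bound is the optimal factor per solve with $\alpha V+iT$, and the solves with $\alpha V+W$ contribute nothing to it.

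Lower bounds for methods based on products with $A$ go back to Nemirovsky and Yudin \cite{NY}, whose resisting-oracle technique we use. Recent bounds, which also cover randomized methods, are given in \cite{DEM,CEMMU}. They do not concern a choice among different solves. The closest work in that respect is that of Woodworth and Srebro \cite{WS}. They determine, up to constant and logarithmic factors, the complexity of minimizing a sum of convex functions with proximal oracles for the terms. Knyazev and Lashuk \cite{KL} study variable preconditioners chosen by an adversary, whereas here the method chooses them. Chen and Wei \cite{CW} attain the order of the HSS rate without Hermitian solves. In scalar rational approximation, it is a known phenomenon that optimal real poles coalesce \cite{Borwein}.

Our one-step iteration is a Peaceman--Rachford scheme of the kind used by Eyre and Milton \cite{EM} for composite media. The duality in Lemma \ref{link} was suggested by Lempert's theory of extremal discs \cite{Lempert} and by the extremal ellipses of pluripotential theory \cite{BLM}. The step that makes the main result possible is Lemma \ref{glue}: hard examples designed against different matrices can be joined, one at a time, without any loss.

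We write $u^*$ for the conjugate transpose, $\re B=(B+B^*)/2$ for a matrix $B$, and $\|u\|_B=(u^*Bu)^{1/2}$ for $B\succeq0$. For $p,c\in\C^d$ we put $p\cdot c=\sum p_jc_j$, without conjugation, and real parts of vectors are taken entrywise.

Section \ref{SEC2} introduces the setting and the one-step method, and Section \ref{SEC3} bounds its error. Section \ref{SEC4} proves the lower bound and the main theorem. Section \ref{SEC5} computes the optimal factors for the classical methods, and Section \ref{SEC6} concludes.

\section{The ASCSP iteration method}\label{SEC2}

Fix a nonempty open convex cone $K\subset\R^d$. A tuple $X=(X_1,\ldots,X_d)$ of Hermitian matrices of the same order is \emph{admissible} if
\[
u^*Xu:=(u^*X_1u,\ldots,u^*X_du)\in K\qquad\text{for all }u\ne0.
\]
Write $p\cdot X=\sum p_jX_j$. Any consistent finite list of inequalities $\ell\cdot X\succ0$, with $\ell\in\R^d$, describes a class of this form. Let
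\[
K'=\{\ell\in\R^d:\ \ell\cdot x\ge0\text{ for all }x\in K\}.
\]
Then $\ell\cdot X\succeq0$ for $\ell\in K'$, and $\ell\cdot X\succ0$ if in addition $\ell\neq0$. Admissibility is preserved by congruence and by passing to principal submatrices.

We call $p\in\C^d$ \emph{regular} if $p\cdot x\ne0$ for all $x\in K$. This holds exactly when $p\cdot X$ is nonsingular for every admissible $X$. Indeed, $u^*(p\cdot X)u=p\cdot(u^*Xu)$, and the converse follows from tuples of order one.

The coefficient matrix is $A=a\cdot X$, where $a$ is a fixed regular vector. The set $a\cdot K\subset\C$ is an open ray or an open sector of angle at most $\pi$. After multiplying \eqref{sys} by a unimodular number, we assume that it is symmetric about the positive real axis. Then $H=\re A$ is positive definite, and we can fix
\[
x_0\in K\quad\text{with}\quad a\cdot x_0=1.
\]
For $b\neq0$, the error of an approximation $\tilde z$ to $z=A^{-1}b$ is measured by
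\[
\err(\tilde z)=\frac{\|z-\tilde z\|_H}{\|b\|_{H^{-1}}}.
\]
This quantity is invariant under the congruence $X\to S^*XS$, $b\to S^*b$, $\tilde z\to S^{-1}\tilde z$. For $A\succ0$ it is the usual relative energy error. Since $\|z\|_H^2=\re(z^*b)\le\|z\|_H\|b\|_{H^{-1}}$, we have
\begin{equation}\label{triv}
\err(0)\le1,\qquad \re(A^{-1})\preceq H^{-1}.
\end{equation}

Now let $p$ be regular and $P=p\cdot X$. We scale both $A$ and $P$. A \emph{scale-splitting} for $p$ is a pair of identities
\begin{equation}\label{split}
\mu p=\sum_{j=1}^s\ell_j+ig,\qquad
\lambda a=\sum_{j=1}^s\frac{1+q_j}{1-q_j}\,\ell_j+ig,
\end{equation}
where $\lambda,\mu\in\C\setminus\{0\}$, $\ell_j\in K'$, $g\in\R^d$ and $|q_j|<1$. Its \emph{radius} is $r=\max_j|q_j|$. We define
\[
\rho(p)=\inf\{r:\ p\text{ has a scale-splitting of radius }r\},
\]
with $\rho(p)=1$ if there is no scale-splitting. This number depends only on $K$, $a$ and $p$, and it does not change when $a$ is multiplied by a nonzero scalar.

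With $L_j=\ell_j\cdot X\succeq0$, a scale-splitting gives the following accelerated scale-splitting method.

\medskip
\noindent{\bf The ASCSP iteration method:} Set $f_1^{(0)}=\cdots=f_s^{(0)}=0$. For $k=1,2,\ldots$, compute
\begin{equation}\label{iter}
\begin{cases}
\mu Pz^{(k)}=\lambda b-2\sum_{j=1}^sf_j^{(k-1)},\\
f_j^{(k)}=q_j\big(f_j^{(k-1)}+L_jz^{(k)}\big),\qquad j=1,\ldots,s.
\end{cases}
\end{equation}
After $k$ steps, return the weighted mean
\begin{equation}\label{mean}
\hat z^{(k)}=\frac{1-r^2}{1-r^{2k}}\sum_{l=1}^kr^{2(k-l)}z^{(l)}.
\end{equation}

A step requires one solve with $P$ and the products $X_1z^{(k)},\ldots,X_dz^{(k)}$. The sum in \eqref{mean} can be updated recursively.

\section{Convergence of the ASCSP iteration method}\label{SEC3}

\begin{thm}\label{upper}
Let $p$ be regular and have a scale-splitting of radius $r$. Then, for every admissible $X$, every $b\ne0$ and every $k\ge1$,
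\[
\err(\hat z^{(k)})\le\frac{4r^k}{1-r^k}.
\]
\end{thm}

\begin{proof}
The vectors $z^{(l)}$ do not involve $r$, and both sides are continuous in $r\in[0,1)$. It therefore suffices to prove the bound when $r$ is any number with $\max_j|q_j|<r<1$. For $|\zeta|\le1/r$, let
\[
B(\zeta)=\sum_j\frac{1+q_j\zeta}{1-q_j\zeta}L_j+i\,g\cdot X.
\]
Then $B(0)=\mu P$ and $B(1)=\lambda A$, and the scalar coefficients of the $L_j$ have positive real parts. If $B(\zeta)u=0$, then $\re(u^*B(\zeta)u)=0$, so $L_ju=0$ for all $j$. Hence $\mu Pu=B(\zeta)u=0$, and $u=0$. Thus
\[
F(\zeta)=B(\zeta)^{-1}=\sum_{l\ge0}F_l\zeta^l
\]
is analytic on the closed disc $|\zeta|\le 1/r$, and $\re F(\zeta)\succeq0$ there.

In terms of the formal series $Z(\zeta)=\sum_{k\ge1}z^{(k)}\zeta^{k-1}$, the iteration \eqref{iter} reads
\[
\sum_{k\geq0} f_j^{(k)}\zeta^k=\frac{q_j\zeta}{1-q_j\zeta}L_jZ(\zeta),\qquad
B(\zeta)Z(\zeta)=\frac{\lambda b}{1-\zeta}.
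\]
Therefore $z^{(k)}=\lambda\sum_{l<k}F_lb$, and
\begin{equation}\label{coef}
\hat z^{(k)}=\lambda\sum_{l<k}\frac{1-r^{2(k-l)}}{1-r^{2k}}F_lb,\qquad
z=\lambda\sum_{l\ge0}F_lb.
\end{equation}

Let $\Pi(t)=\sum_{l\in\mathbb Z}r^{|l|}e^{ilt}>0$ be the Poisson kernel, and put
\[
\Theta(t)=\frac{\Pi(t)}{2\pi}\re F(e^{it}/r)\succeq0,\qquad
J=\int_0^{2\pi}(e^{-ikt}-r^k)\Theta(t)\,dt.
\]
By the Poisson formula, $R:=\int_0^{2\pi}\Theta(t)\,dt$ equals $\re F(1)=\re[(\lambda A)^{-1}]$. In termwise integration of $J$ the terms with $F_l^*$ vanish, and we get
\[
J=\frac12\sum_{l\ge0}r^{-l}\big(r^{|k-l|}-r^{k+l}\big)F_l.
\]
Comparison with \eqref{coef} gives $z-\hat z^{(k)}=2r^k(1-r^{2k})^{-1}\lambda Jb$. By the Cauchy--Schwarz inequality, for every vector $u$,
\begin{equation}\label{CS}
|u^*(z-\hat z^{(k)})|\le\frac{2r^k}{1-r^k}\,|\lambda|\,\|u\|_R\|b\|_R.
\end{equation}

It remains to bound $R$. By \eqref{split}, $\re(\lambda w)\ge0$ for $w\in a\cdot K$. This set is invariant under conjugation, so $\re(\bar\lambda A)\succeq0$ as well. Using \eqref{triv}, we obtain
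\[
R\preceq\re[(\lambda A)^{-1}]+\re[(\bar\lambda A)^{-1}]
=2\re(\lambda^{-1})\re(A^{-1})\preceq\frac{2}{|\lambda|}H^{-1}.
\]
Taking $u=H(z-\hat z^{(k)})$ in \eqref{CS} completes the proof.
\end{proof}

The bound extends to non-strict inequalities, provided that $P$ is nonsingular and $H\succ0$. To see this, apply it to $X+\varepsilon x_0I$ and let $\varepsilon\to0$.

\section{Optimality of the ASCSP iteration method}\label{SEC4}

Our hard examples are assembled from tuples of order two,
\[
\Lambda=\begin{pmatrix}x&\bar c\\ c&x\end{pmatrix},\qquad x\in\R^d,\quad c\in\C^d.
\]
Such a tuple is admissible if and only if
\begin{equation}\label{ell}
x+\re(\xi c)\in K\qquad\text{for all }|\xi|\le1.
\end{equation}
We call an admissible $\Lambda$ a \emph{link for $(p,r)$} if
\begin{equation}\label{linkeq}
p\cdot c=0,\qquad a\cdot(c+2rx+r^2\bar c)=0.
\end{equation}
The first condition prevents a solve with $p\cdot X$ from crossing the link. The second makes the solution of \eqref{sys} decay by the factor $r$ along a chain of such links.

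\begin{lem}\label{link}
If $p$ is regular and $0<r<\rho(p)$, then there is a link for $(p,r)$.
\end{lem}

\begin{proof}
The pairs $(x,c)$ satisfying \eqref{ell} form a nonempty open convex cone $\mathcal L$. Suppose that it misses the real subspace defined by \eqref{linkeq}. Then some real linear functional $\varphi$ is positive on $\mathcal L$ and vanishes on that subspace. Thus, for some $\nu,\mu\in\C$,
\[
\varphi(x,c)=\re\big[\nu\,a\cdot(c+2rx+r^2\bar c)-\mu\,p\cdot c\big].
\]

Consider the functionals $(x,c)\mapsto\ell\cdot(x+\re(\xi c))$ with $\ell\in K'$, $\ell\cdot x_0=1$ and $|\xi|=1$. They form a compact set, and each equals $1$ at $(x_0,0)$. Hence they generate a closed convex cone. If all of them are nonnegative at $(x,c)$, then $(x+\varepsilon x_0,c)\in\mathcal L$ for every $\varepsilon>0$, and so $\varphi(x,c)\ge0$. By the bipolar theorem, $\varphi$ belongs to the cone that they generate:
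\[
\varphi(x,c)=2r\sum_{j=1}^sm_j\cdot(x+\re(\xi_jc)),\qquad m_j\in K'\setminus\{0\},\quad|\xi_j|=1,\quad s\ge1.
\]
Put $q_j=r\xi_j$ and $g_0=\im(\nu a)$. Comparing the coefficients of $x$ and of $c$ gives
\[
\nu a=\sum_jm_j+ig_0,\qquad
\mu p=\sum_j(1+r^2-2q_j)m_j+i(1-r^2)g_0.
\]
Now set
\[
\lambda=(1-r^2)\nu,\qquad \ell_j=|1-q_j|^2m_j,\qquad
g=(1-r^2)g_0-2\sum_j(\im q_j)m_j.
\]
Since $|1-q_j|^2=1+r^2-2\re q_j$ and $(1+q_j)(1-\bar q_j)=1-r^2+2i\im q_j$, both identities in \eqref{split} hold. The numbers $\lambda a\cdot x_0$ and $\mu p\cdot x_0$ have positive real parts, so $\lambda,\mu\ne0$. We have found a scale-splitting of radius $r<\rho(p)$, a contradiction.
\end{proof}

Let $X$ be admissible of order $n$, and let $b\ne0$. All principal submatrices of $A$ are nonsingular. Eliminating the first $n-1$ unknowns from \eqref{sys} therefore leaves a scalar equation $\Sigma z_n=\eta$ with $\Sigma\ne0$. We define the \emph{value} of $(X,b)$ by
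\[
\Omega(X,b)=\frac{|\eta|^2}{|\Sigma|\;b^*H^{-1}b}.
\]

\begin{lem}\label{glue}
{\rm(a)} Let $p$ be regular and $0<r<\rho(p)$. There is a link $\Lambda$ for $(p,r)$ such that the tuple $X^+=(X\oplus0)+(0_{n-1}\oplus\Lambda)$, of order $n+1$, is admissible and
\[
\Omega(X^+,b\oplus0)\ge r^2\,\Omega(X,b).
\]
{\rm(b)} Add $|\Sigma|x_0$ to the last diagonal entry of $X$. The resulting tuple is admissible, and for it every $\tilde z$ with $\tilde z_n=0$ satisfies $\err(\tilde z)\ge\frac12\Omega(X,b)^{1/2}$.
\end{lem}

\begin{proof}
Admissibility follows in both parts from $K+K\subset K$. Also, the formula
\[
b^*H^{-1}b=\max_u\,\big(2\re(b^*u)-u^*Hu\big)
\]
shows that neither operation increases $b^*H^{-1}b$.

(a) Take a link from Lemma \ref{link}. Put $\delta=a\cdot x$, $\beta=a\cdot c$ and $\beta'=a\cdot\bar c$. The number $\omega=2\delta+r\beta'$ equals $-\beta/r$ by \eqref{linkeq}. If it were zero, then $a\cdot(x+\re(rc))=(\omega+r\beta)/2$ would vanish, contrary to \eqref{ell}. So we may define $\tau=-r\beta'/\omega$, and then
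\[
2\delta=\omega(1+\tau),\qquad\beta=-r\omega,\qquad\beta\beta'=\omega^2\tau.
\]
For $|\xi|=1$ we have
\[
2a\cdot(x+\re(\xi c))=\omega(1-r\xi)(1-\tau\bar\xi/r).
\]
The left side has positive real part, so it has no zeros and its winding number is zero. Hence $|\tau|<r<1$. The number $Y=\omega(1-\tau)/2$ is therefore nonzero, and
\[
Y^2=\delta^2-\beta\beta',\qquad\delta+Y=\omega,\qquad\delta-Y=\omega\tau.
\]
A positive multiple of a link is again a link. We choose the multiple so that $|Y|=|\Sigma|$, and write $\Sigma=Ye^{i\psi}$ with $\psi$ real.

After elimination of the first $n-1$ unknowns, the enlarged system is
\[
\begin{pmatrix}\Sigma+\delta&\beta'\\ \beta&\delta\end{pmatrix}
\begin{pmatrix}z_n\\ z_{n+1}\end{pmatrix}=\begin{pmatrix}\eta\\0\end{pmatrix}.
\]
One more elimination gives $\Sigma^+=(\delta\Sigma+Y^2)/(\Sigma+\delta)$ and $\eta^+=-\beta\eta/(\Sigma+\delta)$. Thus
\[
\frac{|\eta^+|^2}{|\Sigma^+|}=\frac{|\eta|^2}{|\Sigma|}\cdot
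\frac{r^2|\omega|^2}{|(\delta+Ye^{i\psi})(\delta+Ye^{-i\psi})|}.
\]
Finally,
\[
(\delta+Ye^{i\psi})(\delta+Ye^{-i\psi})
=\cos^2\tfrac\psi2\,(\delta+Y)^2+\sin^2\tfrac\psi2\,(\delta-Y)^2
\]
is a convex combination of $\omega^2$ and $\omega^2\tau^2$. Its modulus is at most $|\omega|^2$, which proves (a).

(b) The new system has $z_n=\eta/(\Sigma+|\Sigma|)$, and its Hermitian part is $H+|\Sigma|e_ne_n^*$. The squared energy norm of $z-\tilde z$ is therefore at least $|\Sigma||z_n|^2\ge|\eta|^2/(4|\Sigma|)$.
\end{proof}

We first treat a prescribed sequence of solves with $P_j=p_j\cdot X$, where $p_1,\ldots,p_k$ now denote vectors in $\C^d$. Let
\[
\V_0=\{0\},\qquad
\V_j=\V_{j-1}+P_j^{-1}\big(\C b+X_1\V_{j-1}+\cdots+X_d\V_{j-1}\big).
\]
For a zero initial guess, $\V_k$ contains the result of $k$ half-steps of the methods in Section \ref{SEC1}, with arbitrary parameters and with or without Krylov acceleration.

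\begin{thm}\label{fixed}
Let $p_1,\ldots,p_k$ be regular, $\ell_0\in K'\setminus\{0\}$ and $0<\varepsilon<1$. There are an admissible $X$ of order $k+1$ with $\ell_0\cdot X=I$ and a vector $b\neq0$ such that
\[
\err(\tilde z)\ge\frac{1-\varepsilon}{2}\,\rho(p_1)\cdots\rho(p_k)\qquad\text{for all }\tilde z\in\V_k.
\]
\end{thm}

\begin{proof}
We may assume that every $\rho(p_j)$ is positive. The pair $(x_0,1)$ of order one has value $1$. Apply Lemma \ref{glue}(a) for $p_1,\ldots,p_k$ in turn, with $r$ close to $\rho(p_j)$, and then apply Lemma \ref{glue}(b). The result is a tridiagonal tuple with $b=e_1$, in which the $(j+1,j)$ entry of $P_j$ is zero. Hence $P_j$ maps ${\rm span}\{e_1,\ldots,e_j\}$ onto itself, and by induction this span contains $\V_j$. Every $\tilde z\in\V_k$ thus has last entry zero, and the bound follows. The congruence with $S=(\ell_0\cdot X)^{-1/2}$ maps $\V_k$ to $S^{-1}\V_k$ and gives $\ell_0\cdot X=I$.
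\end{proof}

We now remove all restrictions on the form of the iteration. Let $\PP$ be a nonempty set of regular vectors. A \emph{method} knows $K$, $a$, $\PP$, $n$ and $b$, and learns about $X$ only through two kinds of queries.
\begin{itemize}
\item A \emph{product} submits a vector $v$ and receives $X_1v,\ldots,X_dv$.
\item A \emph{solve} selects $p\in\PP$, submits finitely many right-hand sides, and receives their images under $(p\cdot X)^{-1}$.
\end{itemize}
Each query, and the output $\tilde z$, is an arbitrary deterministic function of $b$ and the earlier answers. The total number of submitted vectors is bounded by some $N$, which depends on the method but not on $n$, $X$ or $b$.

\begin{thm}\label{lower}
Consider a method that submits at most $N$ vectors. Let $n\ge(d+1)N+3$, $b\in\C^n\setminus\{0\}$ and $0<\varepsilon<1$. There is an admissible $X$ of order $n$ for which
\[
\err(\tilde z)\ge\frac{1-\varepsilon}{2}\,\rho(p_1)\cdots\rho(p_k),
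\]
where $p_1,\ldots,p_k$ are the vectors that the method selects in its solves on this $X$.
\end{thm}

\begin{proof}
We construct $X$ while answering the queries. A \emph{position} consists of a subspace $\U\subset\C^n$, linear maps $X_j:\U\to\C^n$, a vector $u\notin\U$ and a point $y\in\R^d$. These data define a $\C^d$-valued sesquilinear form $Q$ on $\Uh=\U\oplus\C u$ by
\[
Q(w,v)=w^*Xv\quad(w\in\Uh,\ v\in\U),\qquad
Q(v,u)=\overline{Q(u,v)},\qquad Q(u,u)=y.
\]
We require that $Q$ be Hermitian and that $Q(w,w)\in K$ for all nonzero $w\in\Uh$.

Let the columns of $S$ be a basis of $\U$ followed by $u$. In this basis $Q$ is an admissible tuple $\widehat X$, and the \emph{value} of the position is $\Omega(\widehat X,S^*b)$. It does not depend on the basis of $\U$. We start with $\U=\{0\}$, $u=b$ and $y=x_0$, where the value is $1$. The maps $X_j$ will only be extended, never changed. We use four observations.
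\begin{itemize}
\item[(i)] A small perturbation of $u$ gives a position with nearly the same value.
\item[(ii)] For $v\in\U$, replacing $u$ by $u+v$ and $y$ by $Q(u+v,u+v)$ changes neither $Q$ nor the value.
\item[(iii)] If $p$ is regular and $P=p\cdot X$, then $v^*Pv\ne0$ for nonzero $v\in\U$. Hence $\C^n=P\U\oplus\U^\perp$. The same holds for $\bar p$.
\item[(iv)] We may define new vectors $X_1w,\ldots,X_dw$ with arbitrary inner products against a given linearly independent set. We may also prescribe the vector $(p\cdot X)w$, if it is consistent with these inner products. Indeed, one $X_jw$ with nonzero coefficient in $p$ can be defined by that equation.
\end{itemize}

\emph{Step 1: adding a vector with arbitrarily small loss.}
Let $w\notin\Uh$ and $t>0$. Keep $u$ and $y$, add $w$ to $\U$, and define $Xw$ so that
\begin{equation}\label{stiff}
v^*Xw=\overline{w^*Xv}\quad(v\in\U),\qquad u^*Xw=0,\qquad w^*Xw=tx_0.
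\end{equation}
For $e$ in the old space $\Uh$ and $\xi\in\C$,
\[
Q(e+\xi w,e+\xi w)=Q(e,e)+2\re(\xi Q(e,w))+t|\xi|^2x_0.
\]
By compactness there is $\gamma>0$ such that $K$ contains the ball of radius $\gamma\|e\|^2$ about $Q(e,e)$ for every $e\ne0$, and the ball of radius $\gamma$ about $x_0$. The middle term has norm at most $C\|e\||\xi|$, with $C$ independent of $t$. For large $t$ this is less than $\gamma(\|e\|^2+t|\xi|^2)$ whenever $(e,\xi)\ne0$. So we obtain a position. Eliminating the unknown that belongs to $w$ first shows that $\Sigma$, $\eta$ and the energy term in the value change by $O(1/t)$. Thus the value changes arbitrarily little.

\emph{Step 2: a product.}
If the submitted vector $w$ lies in $\U$, the answer is already defined. Otherwise we use (i) to arrange $w\notin\Uh$, which is possible because $\dim\U+1<n$. Then we apply Step 1.

\emph{Step 3: a solve.}
Let $P=p\cdot X$, and suppose that $\rho(p)>0$. If all right-hand sides lie in $P\U$, we return their preimages in $\U$. Otherwise one of them has a component $f\ne0$ in $\U^\perp$, in the decomposition (iii). By (i) we arrange $u^*f\ne0$. By (ii) and (iii) we then arrange
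\[
p\cdot Q(v,u)=0\qquad(v\in\U),
\]
which does not change $u^*f$.

Choose $u^+\ne0$ orthogonal to $b$, $u$, $\U$, all $X_j\U$ and all current right-hand sides. These span a space of dimension at most $(d+1)N+2<n$, and that space contains $f$. Let $(x,c)$ be the link that Lemma \ref{glue}(a) provides for $(\widehat X,S^*b)$ and an $r$ close to $\rho(p)$. By (iv) we can define $Xu$ so that
\[
v^*Xu=Q(v,u)\quad(v\in\U),\qquad u^*Xu=y+x,\qquad(u^+)^*Xu=c,
\]
and
\[
Pu=\frac{p\cdot(y+x)}{u^*f}\,f.
\]
The last equation is consistent with the others, because $f\perp\U$, $p\cdot Q(v,u)=0$, $f\perp u^+$ and $p\cdot c=0$. Its coefficient is nonzero, because $y+x\in K$.

Now replace $(\U,u,y)$ by $(\Uh,u^+,x)$. The new tuple and right-hand side are exactly those of Lemma \ref{glue}(a). We therefore have a position whose value is at least $r^2$ times the previous one. The chosen right-hand side now lies in $P\U$. Moreover,
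\begin{equation}\label{inv}
u\text{ is orthogonal to }P\U\text{ and to all current right-hand sides.}
\end{equation}

The remaining right-hand sides cost arbitrarily little. Suppose that one of them has a component $f\ne0$ in $\U^\perp$. By \eqref{inv}, $f\perp\Uh$. By (iii), $f\notin(\bar p\cdot X)\U$, so there is $w\perp(\bar p\cdot X)\U$ with $w^*f=1$. In particular $w\notin\Uh$. Apply Step 1 to $w$, with the additional requirement
\[
Pw=t\,(p\cdot x_0)f.
\]
This is consistent with \eqref{stiff}, since $\sum_jp_j\overline{w^*X_jv}=\overline{w^*(\bar p\cdot X)v}=0$ for $v\in\U$, where $p_j$ here denotes the $j$th entry of $p$. It places the right-hand side in $P\U$ and preserves \eqref{inv}. We repeat this until all right-hand sides lie in $P\U$, and return their preimages. In Steps 2 and 3, each submitted vector increases $\dim\U$ by at most one.

\emph{Step 4: completion.}
Any position can be completed as follows. Apply Step 1 until $\Uh=\C^n$, modify $\widehat X$ as in Lemma \ref{glue}(b), and take the admissible tuple $S^{-*}\widehat XS^{-1}$. Only $Q(u,u)$ was modified, so this tuple agrees on $\U$ with the maps $X_j$. All the answers given so far are correct for it. In particular, the method submits at most $N$ vectors during the construction. If it selects $p$ with $\rho(p)=0$, we complete at once, and the asserted bound is trivial.

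Otherwise, when the method stops, we treat its output as one more product, so that $\tilde z\in\U$, and then complete. The last entry of $S^{-1}\tilde z$ is zero, so Lemma \ref{glue}(b) applies. There were at most $n$ enlargements of $\U$, and the losses in (i), in Step 1 and in the choice of $r$ were arbitrarily small. We can therefore keep the final value at least $(1-\varepsilon)^2\prod_j\rho(p_j)^2$. This proves the theorem.
\end{proof}

Let $\mathcal E_k$ be the infimum, over all methods with at most $k$ solves, of the supremum of $\err(\tilde z)$ over all $n$, all admissible $X$ and all $b\ne0$. We can now state the main result.

\begin{thm}\label{main}
Let $K$ be a nonempty open convex cone, let $a$ be regular and normalized as in Section \ref{SEC2}, and let $\PP$ be a nonempty set of regular vectors. Put $\rho_*=\inf_{p\in\PP}\rho(p)$. Then, for every $k\ge1$,
\[
\tfrac12\,\rho_*^{\,k}\le\mathcal E_k\le5\,\rho_*^{\,k}.
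\]
The upper bound remains valid for methods that use only one $p\in\PP$, with one right-hand side and one product per solve. If $\PP\subset\R^d$, both bounds remain valid when the $X_j$ are required to be real symmetric.
\end{thm}

\begin{proof}
The lower bound follows from Theorem \ref{lower}. If $\rho_*^k\ge1/5$, the upper bound holds for the zero vector, by \eqref{triv}. Otherwise, apply Theorem \ref{upper} to scale-splittings whose radii tend to $\rho_*$, and note that $4/(1-\rho_*^k)<5$.

For the last assertion, let $X$ be admissible, and write $X_j=R_j+iS_j$ with $R_j$ and $S_j$ real. Then
\[
\begin{pmatrix}R_j&-S_j\\ S_j&R_j\end{pmatrix}
=U\begin{pmatrix}X_j&0\\0&\overline{X_j}\end{pmatrix}U^*,\qquad
U=\frac1{\sqrt2}\begin{pmatrix}I&I\\-iI&iI\end{pmatrix},
\]
is an admissible real symmetric tuple. For real $p$, a solve with this tuple can be simulated by one solve with $p\cdot X$ that has twice as many right-hand sides. A product can be simulated by two products. Run a method for real tuples on this tuple with right-hand side $U(b\oplus0)$, and return the first block of $U^*\tilde z$. This gives a method for $X$ with the same solves and no larger error, and Theorem \ref{lower} applies to it.
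\end{proof}

Some comments are in order. The same substitution makes the matrices in Theorem \ref{fixed} real, of order $2k+2$, because the spaces $\V_j$ stay in the first block. Since Theorem \ref{lower} gives a product, it also covers solves of unequal cost. If a solve with $p$ costs $c(p)>0$, the exponent of convergence per unit cost is at most $\sup_p|\log\rho(p)|/c(p)$. Finally, in Theorem \ref{lower} all the $X_j$ are unknown to the method. When one of the matrices is known to be the identity, the applicable lower bound is that of Theorem \ref{fixed}.

\section{Examples}\label{SEC5}

For solves with positive definite matrices, the factor can often be read from a disc.

\begin{lem}\label{disc}
Let $p\in K'\setminus\{0\}$ and
\[
\sigma=\inf_{\omega\in\C}\ \sup_{x\in K}\Big|1-\omega\,\frac{a\cdot x}{p\cdot x}\Big|=\sin\psi,\qquad0\le\psi\le\frac\pi2.
\]
Then $\rho(p)\ge\tan(\psi/2)$. Equality holds if $K$ is the positive orthant or if $a$ is real.
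\end{lem}

\begin{proof}
The set $\Delta_r=\{(1+q)/(1-q):|q|\le r\}$ is a disc whose radius is $2r/(1+r^2)$ times its centre. In a scale-splitting of radius $r$ we have $\sum\ell_j=(\re\mu)p$ and $g=(\im\mu)p$. By convexity,
\[
\lambda\,\frac{a\cdot x}{p\cdot x}\in(\re\mu)\Delta_r+i\im\mu\qquad(x\in K).
\]
Hence $\sigma\le2r/(1+r^2)$, that is, $r\ge\tan(\psi/2)$.

Conversely, let $\tan(\psi/2)<r<1$. Then there is $\lambda\ne0$ with $\lambda\,a\cdot x\in(p\cdot x)\Delta_r$ for all $x\in K$. We construct \eqref{split} with $\mu=1$ and $g=0$. For the orthant, letting $x\to e_j$ gives $\lambda a_j\in p_j\Delta_r$, so we take $\ell_j=p_je_j$. For real $a$, let $m_p$ and $M_p$ be the infimum and supremum of $a\cdot x/p\cdot x$ on $K$. Both $\lambda m_p$ and $\lambda M_p$ lie in $\Delta_r$. If $m_p=M_p$, take $\ell_1=p$. Otherwise take
\[
\ell_1=\frac{M_pp-a}{M_p-m_p},\qquad\ell_2=\frac{a-m_pp}{M_p-m_p},
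\]
so that $p=\ell_1+\ell_2$ and $a=m_p\ell_1+M_p\ell_2$.
\end{proof}

For the orthant and $p$ with positive entries, $2\psi$ is thus the smallest angle that a disc containing all the points $a_j/p_j$ subtends at the origin. In the examples we do not display the rotation of $a$, since it does not affect $\rho$. We let $0<m<M$ and $\kappa=M/m$.

\begin{example}[TSCSP]\label{ex1}
Let $W,T\succ0$, and allow solves with all matrices $\alpha W+\beta T$, $\alpha,\beta>0$. Here $a=(1,i)$, and the two points are $1/\alpha$ and $i/\beta$. Hence $\psi\ge\pi/4$, with equality for $\alpha=\beta$, and
\[
\rho_*=\sqrt2-1,\qquad P=W+T.
\]
An optimal splitting has $\lambda=e^{-i\pi/4}$, $\mu=1$, $L_1=W$, $L_2=T$ and $q_2=-q_1=i(\sqrt2-1)$. By the remark after Theorem \ref{upper}, it also applies to singular $T$, for which TSCSP fails. Thus the advantage of TSCSP over SCSP observed in \cite{TSCSP} does not persist, in the worst case, once the one-step method is accelerated.
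\end{example}

\begin{example}[MHSS]\label{ex2}
Let $mV\prec W\prec MV$ and $T\succ0$, and allow solves with $\alpha V+W$ and $\alpha V+T$ for all $\alpha>0$. With
\begin{equation}\label{coords}
X_1=\frac{MV-W}{M-m},\qquad X_2=\frac{W-mV}{M-m},\qquad X_3=T,
\end{equation}
the cone is the orthant and $a=(m,M,i)$. For $\alpha V+W$ the quotient $a\cdot x/p\cdot x$ is unbounded, so $\rho=1$.

For $\alpha V+T$, the three points are proportional to $m$, $M$ and $i\alpha$. Let a disc with centre $c$ and radius $R<|c|$ contain them, and put $t^2=|c|^2-R^2$ with $t>0$. Since the disc contains $m$ and $M$ and meets the imaginary axis,
\[
2R\ge2\re c\ge\max\Big\{m+\frac{t^2}m,\ M+\frac{t^2}M\Big\}\ge t\,\frac{\kappa+1}{\sqrt\kappa}.
\]
Equality holds throughout for $\alpha=\sqrt{mM}$, $R=(m+M)/2$ and $c=R+i\alpha$. The half-angle of the disc has tangent $R/t$, and therefore
\[
\rho_*=\frac{\kappa+1}{2\sqrt\kappa+\sqrt{\kappa^2+6\kappa+1}},\qquad P=\sqrt{mM}\,V+T.
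\]
For large $\kappa$, the exponent per solve is asymptotically four times that of the MHSS bound, and only one of the two matrices has to be factored.
\end{example}

\begin{example}[HSS]\label{ex3}
Let $mV\prec W\prec MV$, let $T$ be any Hermitian matrix, and allow solves with $\alpha V+W$ and $\alpha V+iT$ for all $\alpha>0$. In the coordinates \eqref{coords}, $K=\{x:x_1,x_2>0\}$, and every $\ell\in K'$ has third entry zero. So \eqref{split} forces $i\lambda=ig_3=\mu p_3$.

For $\alpha V+W$ we have $p_3=0$, so there is no scale-splitting and $\rho=1$. For $p=(\alpha,\alpha,i)$, we find that $\mu=\lambda$ is real and $g_1=g_2=0$. A splitting of radius at most $r$ then exists exactly when $m/\alpha$ and $M/\alpha$ lie in $\Delta_r$. Hence
\[
\rho(p)=\max\Big\{\Big|\frac{\alpha-m}{\alpha+m}\Big|,\Big|\frac{\alpha-M}{\alpha+M}\Big|\Big\},\qquad
\rho_*=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\]
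This is precisely the bound of \cite{HSS} for a full HSS step. By Theorem \ref{fixed}, neither a prescribed sequence of parameters nor Krylov acceleration improves this factor on the class, even for $V=I$. By Theorem \ref{upper}, it is attained without the first half-step.
\end{example}

\begin{example}[Several preconditioners and ADI]\label{ex4}
Let $a$ be real and $\PP\subset K'\setminus\{0\}$. Lemma \ref{disc} gives $\rho(p)=(\sqrt{\kappa_p}-1)/(\sqrt{\kappa_p}+1)$, where $\kappa_p=M_p/m_p$ is the condition number that the hypotheses guarantee for $P^{-1}A$. (If $\kappa_p=\infty$, then $\rho(p)=1$.) So no deterministic multipreconditioned method has a better worst-case factor per solve than the conjugate gradient method with the best single preconditioner.

In particular, let $A=W+T$ with $mV\prec W\prec MV$ and $mV\prec T\prec MV$, and allow all the ADI matrices $\alpha V+W$ and $\alpha V+T$, $\alpha>0$. For $\alpha V+W$ the quotient is $(w+t)/(w+\alpha)$, with $w,t\in(m,M)$. Letting $w\to m$ shows that $\kappa_p\ge(\kappa+1)/2$, and equality holds for $\alpha=m$. The other family is symmetric to this one. Therefore
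\[
\rho_*=\frac{\sqrt{\kappa+1}-\sqrt2}{\sqrt{\kappa+1}+\sqrt2}.
\]
If $V=I$ and $W$ and $T$ commute, then for large $\kappa$ suitable parameters reach accuracy $\varepsilon$ in $O(\log\kappa\,\log(1/\varepsilon))$ solves \cite{Wachspress}. Thus Theorems \ref{fixed} and \ref{main} would be false for commuting tuples.
\end{example}

Table \ref{Tbl1} collects the factors of Examples \ref{ex1}--\ref{ex4}. The last example shows that the restriction to deterministic methods cannot be removed either. Related effects of randomization appear in \cite{WS,CKPPR}.

\begin{table}[ht]
\centering
\caption{Worst-case factors per solve. Terms of order $1/\kappa$ are omitted.\label{Tbl1}}
\medskip
\begin{tabular}{llll}\hline
Class & Classical two-step bound & Optimal factor $\rho_*$ & Single matrix\\ \hline
TSCSP & $1$ & $\sqrt2-1$ & $W+T$\\
MHSS & $1-1/(2\sqrt\kappa)$ & $1-2/\sqrt\kappa$ & $\sqrt{mM}\,V+T$\\
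HSS & $1-1/\sqrt\kappa$ & $1-2/\sqrt\kappa$ & $\sqrt{mM}\,V+iT$\\
ADI & $1-2/\sqrt\kappa$ & $1-2\sqrt2/\sqrt\kappa$ & $mV+W$\\ \hline
\end{tabular}
\end{table}

\begin{example}[Random selection]\label{ex5}
Let $d\ge2$, $X_j\succ0$ and $A=\sum_jX_j$, and allow the matrices $P_j=A+(\kappa-1)X_j$. By Example \ref{ex4}, $\rho_*=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for every $d$. Consider instead the iteration
\[
z^{(k+1)}=z^{(k)}+P_j^{-1}(b-Az^{(k)}),
\]
with $j$ drawn uniformly and independently at each step. After a congruence we may take $A=I$. The error $e$ is then multiplied by $Y_j(I+Y_j)^{-1}$, where $Y_j=(\kappa-1)X_j$. Since $t^2/(1+t)^2\le t/4$ for $t\ge0$, the expected squared norm of the new error is at most
\[
\frac1d\sum_j\frac{e^*Y_je}{4}=\frac{\kappa-1}{4d}\,\|e\|^2.
\]
For large $d$, the root-mean-square factor is therefore far below $\rho_*$.
\end{example}

\section{Conclusion}\label{SEC6}

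For linear combinations of Hermitian matrices known only through linear Loewner inequalities that guarantee nonsingularity, we have determined the optimal worst-case error of deterministic methods with $k$ solves to within a factor of ten. A one-step method achieves the optimal factor, so alternating between matrices cannot improve it. This gives exact factors for the classes on which the TSCSP, MHSS, HSS and noncommutative ADI methods are usually analysed.

Multi-step methods may still be faster on particular problems. A proof of a better worst-case factor, however, has to use something outside this setting, such as commutativity or randomization. We have not determined the optimal factor for randomized methods. Nor have we determined it for fully adaptive methods that know one of the matrices to be the identity.

\end{document}
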